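\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\mcX}{\mathcal X}
\newcommand{\mcR}{\mathcal R}
\newcommand{\mcI}{\mathcal I}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}

\title{\bf Pools and Stars: Identification in\\ Pattern-Mixture Models with Cyclic Donors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Donor-based restrictions let each response pattern borrow the distribution of its missing values from other patterns. Their existing theory requires borrowing to run in one direction. We allow arbitrary weighted borrowing from donors that may themselves be imputed, provided every pattern is linked to the complete cases. Missing at random is one such scheme. For positive observed data on a finite sample space, a full-data distribution obeying the scheme always exists. It is unique if every strongly connected component of the borrowing graph is a \emph{pool} (product weights) or a \emph{star}. Suppose that no component contains two nested patterns, as happens when donors never have fewer observed variables than their recipients. Then these are the only schemes that identify on every finite sample space, with structural zeros allowed: any other has, on some space, at least three solutions for an open set of observed-data distributions. We also show that with four or more variables and all patterns present, missing at random is the only identifying scheme whose weights are nonincreasing in Hamming distance. For pools and stars on general sample spaces, under an overlap condition, iterated imputation converges geometrically and obeys a Kullback--Leibler perturbation bound whose constants do not depend on the sample space.
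\end{abstract}

\section{Introduction}

A pattern-mixture model is completed by an identifying restriction, which says how the missing values of each response pattern are distributed given its observed values \citep{Little93}. The most interpretable restrictions point to donors, that is, to other respondents whose values are taken as representative. The complete-case, available-case and neighboring-case restrictions are of this kind \citep{Little93,Molenberghs98,Thijs02}.

\citet{ChenSadinle19} unified these restrictions, extended them to nonmonotone missingness, and gave nonparametric estimators. Their donors must have observed every variable being matched or imputed, and their nonmonotone construction depends on an ordering of the variables. They left open how to compute with more general restrictions and how to obtain a perturbation theory for them. \citet{Chen22} allowed a donor to be imputed first and used afterwards, and proved identification when the resulting graph of patterns is acyclic. Recent methods for nonmonotone data build on such graphs \citep{SuenChen26,Yang26,Cho26}.

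Acyclicity excludes much that is natural. It forbids two similar patterns from informing each other, although iterative hot decks routinely reuse imputed values \citep{AndridgeLittle10}. Nonmonotone missing at random \citep[MAR;][]{Rubin76} is itself cyclic, because it says that every pattern borrows from every other one. MAR does identify the full-data distribution on finite sample spaces \citep{Gill97}, and the usual proof maximizes a concave likelihood. A general donor scheme has no such objective. Once it has cycles, it is a system of nonlinear equations, and it is not clear that it defines an estimand at all. This article determines when it does, completely for components without nested patterns and partially otherwise.

\emph{Main Contributions.}
\begin{enumerate}
\item We classify identifying schemes on finite sample spaces (Theorem~\ref{thm:class}). Pools and stars always identify. Among schemes whose components contain no nested patterns, nothing else does. This settles identification, for any set of patterns, whenever donors have at least as many observed variables as their recipients.

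\item We give an obstruction to identification that applies to arbitrary schemes (Theorem~\ref{thm:obst}). On a suitable finite space it produces three solutions on an open set of observed-data distributions, and no continuous rule can choose among the solutions. An arbitrarily small change to one weight of MAR creates an obstruction.

\item For $d\ge4$ variables with all patterns present, we show that MAR is the only identifying scheme whose weights are nonincreasing in Hamming distance (Corollary~\ref{cor:hamming}). We also exhibit identifying alternatives that need no ordering of the variables (Examples~\ref{ex:levels} and~\ref{ex:tilt}).

\item For pools and stars, under an overlap condition, we prove convergence of iterated imputation and a perturbation bound on general sample spaces (Theorem~\ref{thm:kl}). On finite spaces this gives asymptotic normality and valid bootstrap intervals (Corollary~\ref{cor:clt}).
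\end{enumerate}

Several tools come from elsewhere. The contraction argument is in the spirit of the analysis of EM by \citet{Csiszar84}, and its use of locally computable weights resembles uniqueness arguments for Bayesian games \citep{Ui16}. For MAR itself, nonparametric convergence rates were obtained by \citet{Cherief26} and \citet{Zou26}. Our counterexamples use sign reversal for matrices \citep{Fiedler62}, the Jacobian approach to multiple equilibria \citep{Craciun05}, cycle products in gain graphs \citep{Zaslavsky89}, and additive secret sharing \citep{Ito89}.

\emph{Outline.}
Section~\ref{sec:model} defines donor schemes and Section~\ref{sec:est} describes estimation. Section~\ref{sec:theory} states the results and Section~\ref{sec:disc} discusses their limits. All proofs are in the appendix, apart from a short one in Remark~\ref{rem:mono}.

\section{Pattern-Mixture Models with Imputed Donors}\label{sec:model}

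\subsection{Setup}

The study variables $X=(X_1,\dots,X_d)$ take values in a set $\mcX\subseteq\mcX_1\times\dots\times\mcX_d$. Points of the product outside $\mcX$ are structural zeros. The response pattern $R$ takes values in a set $\mcR\subseteq\{0,1\}^d$ that contains the complete pattern $\one$, and $\mcI=\mcR\setminus\{\one\}$. Pattern $r$ observes the $|r|$ variables $X_r$ and misses $X_{\bar r}$. We write $r\preceq s$ if $s$ observes everything that $r$ does. Two distinct patterns are \emph{nested} if $r\preceq s$ or $s\preceq r$.

Densities are taken with respect to a product measure, which is counting measure when $\mcX$ is finite. For a function $h$ on $\mcX$, let $[h]_r(x_r)=\int h(x)\,dx_{\bar r}$. A full-data distribution $F$ has densities $f_r(x)=f(x,r)$ on $\mcX$. Its observed-data distribution $G$ has densities $g_r=[f_r]_r$, so $g_\one=f_\one$. We call $G$ \emph{positive} if each $g_r$ is positive on the projection $\mcX_r$ of $\mcX$.

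\subsection{Donor schemes}

\begin{definition}[Donor scheme]
A donor scheme is a nonnegative matrix $D=(D_{rs})_{r\in\mcI,s\in\mcR}$ with $D_{rr}=0$. We say that $r$ \emph{borrows from} $s$ if $D_{rs}>0$. A distribution $F$ \emph{satisfies} $D$ if there are functions $O_r$ such that
\begin{equation}\label{eq:scheme}
f_r(x)=O_r(x_r)\,h_r(x),\qquad h_r=\sum_{s\in\mcR}D_{rs}f_s,\qquad r\in\mcI.
\end{equation}
It is a \emph{solution for} $G$ if, in addition, its observed-data distribution is $G$.
\end{definition}

Equation \eqref{eq:scheme} says that, given $X_r$, the missing values of pattern $r$ are distributed like the same variables in a weighted population of donors. The donors need not have observed those variables. Equivalently, the odds $P(R=r\mid x)/\sum_sD_{rs}P(R=s\mid x)$ depend only on $x_r$.

\begin{definition}[Identifying scheme]
A scheme $D$ is \emph{identifying} if, on every finite $\mcX$, every positive $G$ has exactly one solution.
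\end{definition}

An identifying scheme is thus a nonparametrically saturated restriction.

\begin{example}[Acyclic schemes]
The complete-case restriction borrows only from $\one$. Under dropout, the available-case restriction borrows from all later dropout times and the neighboring-case restriction from the next one. The pattern graphs of \citet{Chen22} are acyclic schemes with weights $0$ and $1$.
\end{example}

\begin{example}[Missing at random]
If $D_{rs}=1$ for all $s\ne r$, then \eqref{eq:scheme} reads $P(R=r\mid x)=O_r(x_r)/\{1+O_r(x_r)\}$, which is MAR.
\end{example}

\begin{example}[Borrowing by level]\label{ex:levels}
For $k\geq1$ and $s\ne r$, let $D_{rs}=I(|r|\le|s|\le|r|+k)$. This scheme needs no ordering of the variables. Under dropout it gives the neighboring-case restriction for $k=1$ and the available-case restriction for $k=d$.
\end{example}

\begin{example}[Favoring more complete donors]\label{ex:tilt}
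Let $D_{rs}=\gamma^{|s|}$ for $s\neq r$. This gives a one-parameter sensitivity analysis, from MAR at $\gamma=1$ towards the complete-case restriction as $\gamma\to\infty$.
\end{example}

\begin{example}[Borrowing from nearby patterns]\label{ex:hamming}
Let $D_{rs}=\psi\{H(r,s)\}$, where $H$ is Hamming distance and $\psi$ is nonincreasing with $\psi(1)>0$. The choice $\psi(j)=I(j\le k)$ is a two-sided, order-free analog of the $k$-nearest-case restriction of \citet{ChenSadinle19}.
\end{example}

\subsection{Pools and stars}

The \emph{components} of $D$ are the strongly connected components of the borrowing graph on $\mcI$. Two patterns lie in the same component when each borrows from the other, directly or through intermediaries.

\begin{definition}[Pool and star]
A nonnegative matrix $E$ indexed by a set $S$ is
\begin{itemize}
\item a \emph{pool} if there are $\alpha_r,\beta_s>0$ with $E_{rs}=\alpha_r\beta_s$ for all $r\ne s$;
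\item a \emph{star} if there is $c\in S$ such that, for $r\ne s$, $E_{rs}>0$ exactly when $c\in\{r,s\}$.
\end{itemize}
A component $S$ is a pool or a star if the submatrix $D_{SS}$ is.
\end{definition}

The members of a pool all borrow from one weighted population. In a star, the center exchanges with each other member, and those members do not borrow from each other. Weights on donors outside the component are unrestricted in both cases. A component with one pattern is a pool, and a component with two is a star. With $0$--$1$ weights, a pool is a complete graph. All components in Examples 1--4 are pools.

\section{Nonparametric Estimation}\label{sec:est}

Let $\tilde G$ be a positive estimate of $G$. It may be the empirical distribution of categorical data, or a smooth surrogate as in \citet{ChenSadinle19}. Start from positive densities $\tilde f_r^{(0)}$ with observed-data distribution $\tilde G$. The default is the \emph{complete-case start} $\tilde f^{(0)}_r=\tilde g_r\,\tilde g_\one/[\tilde g_\one]_r$. Each \emph{sweep} keeps $\tilde f_\one=\tilde g_\one$ and imputes every incomplete pattern from the current version of its donors:
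\begin{equation}\label{eq:sweep}
\tilde f_r^{(t+1)}(x)=\tilde g_r(x_r)\,\frac{\tilde h_r^{(t)}(x)}{[\tilde h_r^{(t)}]_r(x_r)},
\qquad \tilde h_r^{(t)}=\sum_{s\in\mcR}D_{rs}\tilde f_s^{(t)}.
\end{equation}
Every iterate $\tilde F^{(t)}$ has observed-data distribution $\tilde G$, and the fixed points are the solutions for $\tilde G$. On a finite space a sweep is a calculation with tables, and imputations can be drawn from the final conditional distributions.

\section{Theory}\label{sec:theory}

{\bf Assumptions.}
\begin{itemize}
\item[(A1)] From every $r\in\mcI$, some chain of borrowings leads to $\one$.
\item[(A2)] For some $B<\infty$, $f_\one>0$ and $B^{-1}\le f_r/f_\one\le B$ on $\mcX$ for all $r\in\mcI$.
\end{itemize}
Assumption (A1) ties every pattern to the only fully observed one. Assumption (A2) is an overlap condition. Under (A1), it holds automatically for solutions for a positive $G$ on a finite space.

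\subsection{Identification Theory}

\begin{theorem}[Classification]\label{thm:class}
Assume (A1).
\begin{enumerate}
\item[(a)] On a finite $\mcX$, every positive $G$ has at least one solution.
\item[(b)] If every component is a pool or a star, then $D$ is identifying.
\item[(c)] If no component contains two nested patterns, then $D$ is identifying if and only if every component is a pool or a star.
\end{enumerate}
\end{theorem}

Part (c) applies whenever $D_{rs}>0$ implies $|s|\ge|r|$, because all patterns in a component then have the same size. It also shows that pools and stars are exactly the structures that identify regardless of which patterns occupy the vertices of the graph. Indeed, any graph can be placed on patterns that each miss a single variable.

Necessity follows from a stronger result, which places no condition on the components.

\begin{definition}[Obstruction]
A pair $(S,L)$ of disjoint subsets of $\mcI$, with $S$ nonempty, is an \emph{obstruction} if
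\begin{enumerate}
\item[(O1)] $r\not\preceq s$ for all $r\in S$ and all $s\in S\cup L$ other than $r$;
\item[(O2)] for all small $u>0$, the matrix
$D^u=D_{SS}+uD_{SL}(I-uD_{LL})^{-1}D_{LS}$
is irreducible and is neither a pool nor a star.
\end{enumerate}
\end{definition}

The matrix $D^u$ describes borrowing within $S$, either directly or through $L$. When $L$ is empty it equals $D_{SS}$.

\begin{theorem}[Failure of identification]\label{thm:obst}
Assume (A1) and let $(S,L)$ be an obstruction.
\begin{enumerate}
\item[(a)] There is a finite $\mcX$ on which a nonempty open set of positive $G$ have at least three solutions each. On this $\mcX$, no continuous map sends every positive $G$ to one of its solutions.
\item[(b)] The space in (a) can be taken to be a full product if the following condition holds.
\begin{enumerate}
\item[(P)] For any three distinct patterns in $S$, some variable is observed in the first two and missing in the third.
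\end{enumerate}
\item[(c)] There is a finite $\mcX$, possibly with structural zeros, on which a nonempty open set of positive $G$ have two solutions with different marginal distributions of $X$.
\end{enumerate}
\end{theorem}

Condition (P) holds, for instance, when each pattern in $S$ misses a variable that the others observe. A counterexample on a finite product space also gives one on $[0,1]^d$, with piecewise constant densities bounded away from zero and infinity.

\begin{example}[Three variables]
Label the patterns $011$, $101$ and $110$ as $1$, $2$ and $3$, and let each borrow from the complete cases. If in addition $1$ borrows from $2$, $2$ from $3$, and $3$ from $1$, the scheme is not identifying. If they all borrow from one another with equal weights, it is identifying. A pool must satisfy $D_{12}D_{23}D_{31}=D_{21}D_{32}D_{13}$. Hence an arbitrarily small change to $D_{12}$ in the MAR scheme destroys identification, even on product spaces.
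\end{example}

\begin{corollary}\label{cor:hamming}
Let $d\ge4$ and $\mcR=\{0,1\}^d$. The scheme of Example~\ref{ex:hamming} is identifying if and only if $\psi$ is constant on $\{1,\dots,d\}$, that is, if and only if it is MAR. If $\psi(d-2)<\psi(1)$, it fails on a full product space.
\end{corollary}

Here is the idea behind Theorems~\ref{thm:class} and~\ref{thm:obst}. In a sweep, pattern $r$ inherits the errors of its donors, multiplied by $O_r$. We may weight the error of pattern $r$ by any function $w_r$ of the variables that it observes. The total error contracts if
\begin{equation}\label{eq:weights}
\sum_{r\in\mcI}w_r(x_r)\,O_r(x_r)\,D_{rs}\le\varrho\,w_s(x_s),\qquad s\in\mcI,\ x\in\mcX,
\end{equation}
for some $\varrho<1$. Where outside donors are scarce, \eqref{eq:weights} forces $w$ to be close to the left Perron vector of $\diag(O)D$ on the component. That vector normally depends on all the odds, whereas pattern $r$ is only sure to know its own. Pools and stars are the only matrices for which each coordinate can be computed locally. For any other matrix there is a closed loop along which errors are amplified, and we build a sample space around that loop.

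\begin{remark}[Nested patterns]\label{rem:mono}
The hypothesis in Theorem~\ref{thm:class}(c) cannot be dropped, because under monotone missingness every scheme satisfying (A1) is identifying. Let the patterns be $r_1\prec r_2\prec\dots\prec\one$. All margins $[f_s]_{r_1}$ are observed. Suppose that $O_{r_1},\dots,O_{r_{j-1}}$ and all margins $[f_s]_{r_j}$ are known. These determine $O_{r_j}$. The margins $[f_s]_{r_{j+1}}$ are observed for $s\succeq r_{j+1}$. For the other $s$ they solve a linear system with known odds, which is nonsingular by Appendix~\ref{app:param}. Induction gives uniqueness.
\end{remark}

\subsection{Perturbation Theory}

The next result holds on any dominated sample space. We write $\spr$ for spectral radius and $\KL$ for Kullback--Leibler divergence.

\begin{theorem}[Convergence and perturbation]\label{thm:kl}
Assume (A1), and let $F$ satisfy $D$ and (A2). Suppose that either
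\begin{enumerate}
\item[(i)] every component is a pool or a star, or
\item[(ii)] $\spr\{\diag(\bar O)D_{\mcI\mcI}\}<1$, where $\bar O_r=\sup O_r$.
\end{enumerate}
There are $\varrho<1$ and $C<\infty$, depending only on $D$, $B$ and, in case (ii), $\bar O$, such that for every positive $\tilde G$, every start and every $t$,
\begin{equation}\label{eq:conv}
\KL(F\,\|\,\tilde F^{(t)})\le C\varrho^t\,\KL(F\,\|\,\tilde F^{(0)})+C\,\KL(G\,\|\,\tilde G).
\end{equation}
From the complete-case start, $\KL(F\,\|\,\tilde F^{(t)})\le C\{\varrho^t+\KL(G\,\|\,\tilde G)\}$. Every solution $\tilde F$ for $\tilde G$ with $\KL(F\,\|\,\tilde F)<\infty$ satisfies
\begin{equation}\label{eq:pert}
\KL(F\,\|\,\tilde F)\le C\,\KL(G\,\|\,\tilde G).
\end{equation}
\end{theorem}

Thus any polynomial Kullback--Leibler rate for the surrogate carries over to the full-data distribution after $O(\log n)$ sweeps. This does not require the surrogate to have an exact solution.

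Condition (ii) holds for every scheme when the data are missing completely at random (MCAR), because the odds are then constant. Simulations under MCAR therefore cannot reveal the failure described in Theorem~\ref{thm:obst}.

\begin{corollary}\label{cor:clt}
Assume (A1), let every component be a pool or a star, and let $\mcX$ be finite. Let $F$ be the solution for a positive $G$. Let $\hat F$ be the solution for the empirical distribution of $n$ independent observations, which is positive with probability tending to one. For any function $\varphi(x,r)$,
\[
\sqrt n\,(\E_{\hat F}\varphi-\E_F\varphi)\overset{D}{\to}N(0,\sigma^2),\qquad \sigma^2\le C\,\mathrm{Var}_F(\varphi),
\]
where $C$ depends only on $D$ and the constant $B$ in (A2). If $\sigma^2>0$, percentile bootstrap intervals for $\E_F\varphi$ are asymptotically valid.
\end{corollary}

\section{Discussion}\label{sec::discussion}\label{sec:disc}

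Patterns can be allowed to inform each other, but the form of the feedback matters. Pools and stars give a well-defined estimand and a convergent algorithm. Weighting donors by their similarity to the recipient generally does not, whereas weighting them by a quality score common to all recipients does.

Several limits should be noted. For components with nested patterns, we give a sufficient condition and a family of obstructions, but no complete criterion. If structural zeros are forbidden, necessity is proved only under (P). Our counterexamples use large sample spaces with regions where complete cases are rare, so a non-identifying scheme may still have a unique solution for a given data set. Theorem~\ref{thm:kl}(ii) is one way to certify this.

Our schemes borrow all the missing values of a pattern as a block. They do not include every variable-by-variable restriction of \citet{ChenSadinle19}, and a classification of cyclic versions of those remains open. Finally, on continuous spaces we do not claim that a solution exists for every $G$, and we have not analyzed the Monte Carlo error of approximating the integrals in \eqref{eq:sweep}.

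\appendix

\section{Proofs}

We use standard facts on nonnegative matrices \citep{Berman94} and on the Brouwer degree \citep{Deimling85}.

\subsection{Proof of Theorem~\ref{thm:kl}}

\begin{lemma}\label{lem:weights}
Under the assumptions of Theorem~\ref{thm:kl}, inequality \eqref{eq:weights} holds for some $\varrho<1$ and some functions $w_r$ with values in $[C^{-1},C]$. The constants have the dependence stated in the theorem.
\end{lemma}

\begin{proof}
In case (ii), take the constant weights $w^\top=(1,\dots,1)\{I-\diag(\bar O)D_{\mcI\mcI}\}^{-1}$. They satisfy $\sum_rw_r\bar O_rD_{rs}=w_s-1$.

Consider case (i). The odds $O_r=f_r/h_r$ are continuous positive functions of the ratios $f_s/f_\one$, which lie in the compact cube $[B^{-1},B]^{\mcI}$. Let $S$ be a component. At every point of the cube,
\begin{equation}\label{eq:sub}
f_r\ge O_r\sum_{s\in S}D_{rs}f_s,\qquad r\in S.
\end{equation}
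By (A1), the inequality is strict for at least one $r$.

Suppose that $S$ is a pool. Put
\[
\pi_r=\frac{\alpha_r\beta_rO_r}{1+\alpha_r\beta_rO_r},\qquad w_r=\beta_r(1-\pi_r).
\]
Then \eqref{eq:sub} says that $\beta_rf_r\ge\pi_r\sum_{s\in S}\beta_sf_s$. Summing over $r$ gives $\sum_r\pi_r<1$. By compactness, $\sum_r\pi_r\le\theta$ for a constant $\theta<1$. Therefore, for $s\in S$,
\[
\sum_{r\in S}w_rO_rD_{rs}=\beta_s\sum_{r\ne s}\pi_r\le\beta_s(\theta-\pi_s)\le\theta w_s.
\]

Suppose that $S$ is a star with center $c$. Applying \eqref{eq:sub} twice gives $O_c\sum_{l\ne c}D_{cl}O_lD_{lc}<1$. By compactness, this quantity is at most $\theta^2$ for a constant $\theta<1$. Put $w_c=\theta/O_c$ and $w_l=D_{cl}$ for $l\ne c$. Again $\sum_{r\in S}w_rO_rD_{rs}\le\theta w_s$ for all $s\in S$.

In both cases $w_r$ is a function of $O_r$, and hence of $x_r$. Take a common $\theta$ for all components, and number them so that borrowing never leads to an earlier one. Multiply the weights in the $j$th component by $Q^j$. For a large constant $Q$, earlier components add at most $(1-\theta)w_s/2$ to the left side of \eqref{eq:weights}. So \eqref{eq:weights} holds with $\varrho=(1+\theta)/2$.
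\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
Let $\kappa(a,b)=a\log(a/b)-a+b\ge0$, so that $\KL(F\,\|\,\tilde F)=\sum_r\int\kappa(f_r,\tilde f_r)$. With this formula as the definition, the proof of \eqref{eq:conv} and \eqref{eq:pert} also applies to measures whose total mass is not one.

For positive integrable $p$ and $\tilde p$, let $\Delta_r(p,\tilde p)$ be the divergence between their conditional densities given $x_r$. The chain rule is
\begin{equation}\label{eq:chain}
[\kappa(p,\tilde p)]_r=\kappa([p]_r,[\tilde p]_r)+[p]_r\,\Delta_r(p,\tilde p).
\end{equation}
Given $x_r$, the conditionals of $f_r$ and $\tilde f_r^{(t+1)}$ are those of $h_r$ and $\tilde h_r^{(t)}$. Also $g_r=O_r[h_r]_r$. Using \eqref{eq:chain} twice, and then the convexity and homogeneity of $\kappa$,
\begin{align*}
[\kappa(f_r,\tilde f_r^{(t+1)})]_r
&=\kappa(g_r,\tilde g_r)+O_r[h_r]_r\,\Delta_r(h_r,\tilde h_r^{(t)})\\
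&\le\kappa(g_r,\tilde g_r)+O_r[\kappa(h_r,\tilde h_r^{(t)})]_r\\
&\le\kappa(g_r,\tilde g_r)+O_r\sum_{s\in\mcR}D_{rs}[\kappa(f_s,\tilde f_s^{(t)})]_r.
\end{align*}
Multiply by $w_r(x_r)$, integrate, and sum over $r\in\mcI$. The terms with $s=\one$ involve only $\kappa(g_\one,\tilde g_\one)$. By Lemma~\ref{lem:weights}, the quantity $V_t=\sum_{r\in\mcI}\int w_r\kappa(f_r,\tilde f_r^{(t)})$ satisfies
\[
V_{t+1}\le\varrho V_t+C\,\KL(G\,\|\,\tilde G).
\]
Iterating gives \eqref{eq:conv}. Starting at a fixed point and letting $t\to\infty$ gives \eqref{eq:pert}.

For the complete-case start, let $p_r$, $p$ and $\tilde p$ be the conditionals of $f_r$, $g_\one$ and $\tilde g_\one$ given $x_r$. We have $p_r\le B^2p$ and $p\log_+(p/\tilde p)\le\kappa(p,\tilde p)+p$. Hence
\[
\Delta_r(f_r,\tilde f_r^{(0)})\le2\log B+B^2\{1+\Delta_r(g_\one,\tilde g_\one)\}.
\]
Multiply by $g_r\le B[g_\one]_r$, integrate, and use \eqref{eq:chain}. This gives $\KL(F\,\|\,\tilde F^{(0)})\le C\{1+\KL(G\,\|\,\tilde G)\}$, which completes the proof.
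\end{proof}

\subsection{A parametrization of the solutions}\label{app:param}

Let $\mcX$ be finite and assume (A1). Since \eqref{eq:scheme} is homogeneous, we work with tables of arbitrary total mass. A \emph{cell} is a pair $(r,a)$ with $r\in\mcI$ and $a\in\mcX_r$. Let $\lambda$ be the vector of values $\log O_r(a)$ over all cells, and put
\[
K(x)=\diag\{O_r(x_r)\}D_{\mcI\mcI},\qquad N(x)=\{I-K(x)\}^{-1}.
\]
Let $\Lambda$ be the set of $\lambda$ such that $\spr K(x)<1$ for all $x\in\mcX$. This set is open. It is connected because it is closed under decreasing coordinates.

Any solution for a positive $G$ has positive odds, and hence positive $f_r$ by (A1). The matrix $(K_{rs}f_s/f_r)$ is then substochastic, and by (A1) every row leads to a row whose sum is less than one. So $\spr K(x)<1$. Conversely, every $\lambda\in\Lambda$ and $g_\one>0$ determine a unique table satisfying \eqref{eq:scheme}, namely
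\[
f_r(x)=g_\one(x)\sum_{s\in\mcI}N_{rs}(x)O_s(x_s)D_{s\one}>0.
\]
In particular, changing $g_\one(x)$ rescales all the masses at $x$ and affects no other point.

For fixed $g_\one$, let $\Phi(\lambda)$ be the vector of cell masses $g_r(a)$. Solutions correspond to preimages under $\Phi$. Differentiating \eqref{eq:scheme} shows that $\Phi$ has Jacobian
\begin{equation}\label{eq:jac}
J_{(r,a),(s,a')}=\sum_{x\in\mcX}I(x_r=a,\ x_s=a')\,N_{rs}(x)f_s(x).
\end{equation}
To \emph{normalize} column $(s,a')$ means to divide it by $g_s(a')$. This does not change the sign of the determinant.

\begin{lemma}\label{lem:degree}
\begin{enumerate}
\item[(a)] If (i) or (ii) of Theorem~\ref{thm:kl} holds at $\lambda$, then $\lambda$ is the only preimage of $\Phi(\lambda)$, and $J$ is nonsingular at $\lambda$.
\item[(b)] As a map from $\Lambda$ to the positive orthant, $\Phi$ is proper and has degree one. In particular, it is onto.
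\item[(c)] If $\det J<0$ for some $(g_\one,\lambda)$, then a nonempty open set of positive $G$ have at least three solutions with nonsingular $J$. Moreover, no continuous map sends every positive $G$ to one of its solutions.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Uniqueness is \eqref{eq:pert} with $\tilde G=G$. Suppose $J\tau=0$, and apply \eqref{eq:pert} to the table at $\lambda+\epsilon\tau$. The right side is $O(\epsilon^4)$, so the derivative of $f$ in direction $\tau$ vanishes. At $x$, this derivative is $N(x)$ times the vector with entries $\tau_{(s,x_s)}f_s(x)$. Hence $\tau=0$.

(b) Suppose that $\Phi(\lambda)$ stays in a compact set. Then all $f_r$ are bounded above, so $O_r=g_r/[h_r]_r$ is bounded away from zero. By (A1), all $f_r$ are bounded away from zero. Every limit table is therefore positive and satisfies \eqref{eq:scheme}, which proves properness.

Now set all odds equal to a small constant. By (a), this point is the only preimage of its image. Since $N$ is close to $I$, the normalized Jacobian is close to $I$. So the degree is one.

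(c) The map $\Phi$ is open on the set where $\det J<0$. By Sard's theorem, some regular value has a preimage in that set. The signs of $\det J$ over its preimages sum to one, so there are at least three preimages. By the implicit function theorem, they persist under small changes of all the observed masses, including $g_\one$.

A continuous choice of solution would give a continuous right inverse $\varsigma$ of $\Phi$. Its image is open by invariance of domain. The image is also closed in $\Lambda$, since it equals $\{\lambda:\varsigma(\Phi(\lambda))=\lambda\}$. As $\Lambda$ is connected, $\varsigma$ would be onto and $\Phi$ injective, a contradiction.
\end{proof}

\subsection{An amplifying loop}

Let $E$ be an irreducible nonnegative matrix indexed by $S$, with $k=|S|\ge3$. Its diagonal may be nonzero. Define
\[
\Sigma=\{\omega\in(0,\infty)^S:\ \spr\{\diag(\omega)E\}=1\}.
\]
For $\omega\in\Sigma$, let $\ell(\omega)$ and $\phi(\omega)$ be positive left and right Perron vectors of $\diag(\omega)E$, with $\ell^\top\phi=1$. Put $\mu_r=\ell_r\phi_r$. The gradient of the spectral radius has coordinates $n_r=\mu_r/\omega_r>0$. So $\Sigma$ is a smooth hypersurface with a positive normal vector $n$.

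A \emph{loop} is a cyclic sequence of points $\omega^i\in\Sigma$ and \emph{colors} $c_i\in S$, for $i\in\mathbb Z_m$, such that $\omega^{i+1}_{c_i}=\omega^i_{c_i}$. Writing $\ell^i=\ell(\omega^i)$, its \emph{gain} is
\[
\Gamma=\prod_i\frac{\ell^{i+1}_{c_i}}{\ell^i_{c_i}}=\prod_i\frac{\ell^i_{c_{i-1}}}{\ell^i_{c_i}}.
\]
The gain does not depend on how the vectors $\ell^i$ are scaled.

\begin{lemma}\label{lem:loop}
If $E$ is neither a pool nor a star, then every nonempty relatively open $U\subseteq\Sigma$ contains a loop with $\Gamma>1$.
\end{lemma}

\begin{proof}
Reversing a loop inverts its gain, so suppose that every loop in $U$ has gain one. Call two points of $U$ adjacent if they share a coordinate. In each connected class, fix the scale of $\ell$ at one point. Propagate the scale along chains of adjacent points, so that consecutive vectors agree in the shared coordinate. Since all gains equal one, the result does not depend on the chain. There are therefore positive functions $w_r$ such that $\ell(\omega)$ is proportional to $(w_r(\omega_r))_{r\in S}$ on $U$.

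Fix $\omega^0\in U$. Given $r$, choose two further indices $s$ and $s'$. By the implicit function theorem, $U$ contains a smooth curve through $\omega^0$, parametrized by $\omega_r$, on which only $\omega_r$ and $\omega_{s'}$ vary. On this curve $w_r(\omega_r)=w_s(\omega_s^0)\,\ell_r/\ell_s$. So $w_r$ is smooth near $\omega^0_r$.

For each $s$, the eigenvector equation says that
\[
\sum_{r\in S}E_{rs}\,\omega_rw_r(\omega_r)-w_s(\omega_s)
\]
vanishes on $\Sigma$ near $\omega^0$. Its gradient at $\omega^0$ is therefore $\xi_sn$ for some real $\xi_s$. With $\zeta_r=w_r+\omega^0_rw_r'$ evaluated at $\omega_r^0$, this reads
\begin{equation}\label{eq:grad}
E_{rs}\zeta_r=\xi_sn_r\quad(r\ne s),\qquad E_{ss}\zeta_s-w_s'=\xi_sn_s.
\end{equation}

Suppose that all $\zeta_r$ are nonzero. By irreducibility, every column of $E$ has a positive off-diagonal entry, so all $\xi_s$ are nonzero. Then $E_{rs}=|n_r/\zeta_r|\,|\xi_s|$ for $r\ne s$, and $E$ is a pool.

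Suppose instead that $\zeta_c=0$ for some $c$. Then $w_c'\ne0$, so $\xi_c\ne0$ by the second equation in \eqref{eq:grad}. The first equation then gives $E_{rc}>0$ and $\zeta_r\ne0$ for every $r\ne c$. For $s\ne c$, the first equation with $r=c$ gives $\xi_s=0$. Hence $E_{rs}=0$ for all $r\notin\{s,c\}$, and irreducibility forces $E_{cs}>0$. So $E$ is a star. Both cases contradict the hypothesis.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:obst}}

We construct a finite space on which $\det J<0$. Parts (a) and (b) then follow from Lemma~\ref{lem:degree}(c). Part (c) is proved in Step 6.

Fix $u>0$ so small that (O2) holds, that $\spr(uD_{LL})<1$, and that the column sums of $(I-uD_{LL})^{-1}-I$ are at most $1/4$. Let $E=D^u$. By (O2), $k=|S|\ge3$.

At any point of $\Sigma$, every proper principal submatrix of $\diag(\omega)E$ has spectral radius less than one. Choose a neighborhood $U$ of such a point so small that this remains true when each $\omega_r$ is replaced by its supremum over $U$.

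By Lemma~\ref{lem:loop}, $U$ contains a loop with $\Gamma>1$. Repeating a point, with any color, does not change the gain. We may thus assume that the colors run periodically through $S$ in a fixed order, and that $m$ is a multiple of $k$ with $m\ge3k$. We call $i\in\mathbb Z_m$ a \emph{position}, and the move from $i$ to $i+1$ a \emph{step} of color $c_i$. Write $\phi^i$ and $\mu^i$ for the vectors at $\omega^i$.

{\bf Step 1: encoding positions.}
For each variable $j$, cut the cycle at every step whose color is a pattern that misses $j$. Let $y_j(i)$ be the resulting arc that contains position $i$, and let $y_r(i)$ collect the $y_j(i)$ over the variables observed in $r$. The \emph{$r$-blocks} are the pairs $\{i,i+1\}$ with $c_i=r$, together with the remaining positions as singletons. By the definition of a loop, $\omega^i_r$ is constant on each $r$-block.

We claim that, for $r\in S$,
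\begin{equation}\label{eq:block}
y_r(i)=y_r(i')\quad\Longleftrightarrow\quad i\text{ and }i'\text{ lie in the same $r$-block}.
\end{equation}
A step of color $r$ cuts no variable observed in $r$, which gives one direction. Conversely, suppose $y_r(i)=y_r(i')$. By (O1), each other $s\in S$ misses a variable observed in $r$. So $i$ and $i'$ are joined by a path with no step of color $s$. Such a path has fewer than $k$ steps, and since $m\ge3k$ there is only one path that short. This path can use only color $r$, which proves \eqref{eq:block}.

Under (P) we need one more property:
\begin{equation}\label{eq:helly}
\begin{gathered}
\text{if a vector $y$ satisfies $y_r=y_r(i_r)$ for all $r\in S$,}\\
\text{then some position $i$ lies in the $r$-block of $i_r$ for all $r\in S$.}
\end{gathered}
\end{equation}
For $r\ne r'$, the positions $i_r$ and $i_{r'}$ have the same $y_j$ for every variable observed in both patterns. By (P) and the preceding argument, the short path between them uses only the colors $r$ and $r'$. It therefore has at most two steps.

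Since $m\geq9$, we can order the $k$ positions $i_r$ along a short arc. Let $i$ be the second of them in this order. At least two of the positions are at or before $i$, and at least two are at or after $i$. So if $i_r\ne i$, the path from $i_r$ to $i$ is contained in the paths from $i_r$ to two other positions $i_{r'}$ and $i_{r''}$. It can use only color $r$, which proves \eqref{eq:helly}.

{\bf Step 2: random labels.}
Because $\Gamma>1$, there are $p_i,q_i>0$ such that
\begin{equation}\label{eq:pq}
p_{i+1}<q_i,\qquad \ell^i_{c_i}\,q_i<\ell^i_{c_{i-1}}\,p_i,\qquad i\in\mathbb Z_m.
\end{equation}
For example, with $\chi=\Gamma^{1/(2m)}$, set $q_i=p_i\ell^i_{c_{i-1}}/(\chi\ell^i_{c_i})$ and $p_{i+1}=q_i/\chi$. This recursion closes up after $m$ steps.

Fix $i$, and write $r=c_{i-1}$, $r'=c_i$ and $r''=c_{i+1}$. These three patterns are distinct. Define the planar vectors
\[
v_i=(p_i/\phi^i_r,\ -q_i/\phi^i_{r'}),\qquad z_i=(\mu^i_r,\mu^i_{r'})-\eta_iv_i.
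\]
By \eqref{eq:pq}, $v_i^\top z_i>0$ for small $\eta_i>0$. The entries of $v_i$ have opposite signs, so $v_i$ is not parallel to $(\mu^i_r,\mu^i_{r'})$. The direction of $z_i$ thus varies with $\eta_i$. Choose a small $\eta_i>0$ for which the angle of $z_i$ is a rational multiple of $\pi$.

Let $Z=(Z_1,Z_2)$ be uniform on the vertices of a regular polygon inscribed in the unit circle. Choose the polygon so that its vertices include the four coordinate directions and the directions of all the $z_i$. At position $i$, define a vector $T$ of \emph{labels} by
\[
T_r=Z_1,\qquad T_{r'}=Z_2,\qquad T_{r''}=-z_i^\top Z/\mu^i_{r''},
\]
and $T_s=0$ for the other $s\in S$. Then
\[
W:=\eta_i^{-1}\sum_{s\in S}\mu^i_sT_s=v_i^\top Z.
\]
The polygon is symmetric under reflection in each coordinate axis and in the line spanned by $z_i$. Hence
\begin{equation}\label{eq:regress}
\E_i(W\mid T_r)=\frac{p_i}{\phi^i_r}T_r,\qquad
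\E_i(W\mid T_{r'})=-\frac{q_i}{\phi^i_{r'}}T_{r'},\qquad
\E_i(W\mid T_{r''})=-\gamma_iT_{r''},
\end{equation}
where $\gamma_i=\mu^i_{r''}\,v_i^\top z_i/\|z_i\|^2>0$. Note also that $Z_1$ and $Z_2$ have the same distribution.

{\bf Step 3: the sample space.}
Identify the finite set of all labels with a cyclic group. For each $r\in S$, split $T_r$ into \emph{shares} $\sigma_{rj}$, one for each variable $j$ observed in $r$. The shares are uniform subject to having group sum $T_r$, and are drawn independently for different $r$ given $T$. At position $i$, let
\[
X_j=\big(y_j(i),\ (\sigma_{rj}:r\in S\text{ observes }j)\big),
\]
and let $\nu_i$ be the distribution of $X$. By \eqref{eq:block}, the $\nu_i$ have disjoint supports. The points of these supports are the \emph{design points}.

Pattern $r\in S$ sees its block and all the shares of its own label. By (O1), it misses at least one share of every other label, so the other shares that it sees are independent and uniform. It follows that, under $\nu_i$, $X_r$ determines $T_r$ and is independent of $Z$ given $T_r$. The conditional distribution of $X_r$ given $T_r$ depends on $i$ only through its $r$-block.

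Let $\mcX_j$ consist of all pairs of an arc and a vector of shares, together with an extra symbol $*$. Call $(r,a)$ \emph{active} if $r\in S$ and $\nu_i(X_r=a)>0$ for some $i$. An active cell has a well-defined \emph{value} $\omega^i_r$ and a well-defined label $\tau_{(r,a)}$.

Obtain $\mcX$ from $\prod_j\mcX_j$ by deleting the points at which all $k$ cells $(r,x_r)$, $r\in S$, are active but their vector of values is not one of the $\omega^i$. No design point is deleted. Under (P), \eqref{eq:helly} shows that nothing is deleted, so $\mcX$ is a full product.

For a cell $(r,a)$ with $r\in S\cup L$, let $x^*(r,a)$ be the point that equals $a$ on the variables of $r$ and $*$ elsewhere. By (O1), every pattern in $S$ other than $r$ sees a $*$ at this point. So the point belongs to $\mcX$, and it lies in no active cell except possibly $(r,a)$.

{\bf Step 4: a matrix with negative determinant.}
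Define a matrix indexed by the active cells:
\[
M_{(r,a),(s,a')}=\sum_i\eta_i^{-1}\phi^i_r\,\mu^i_s\,\nu_i(X_r=a,\ X_s=a').
\]
By Step 3,
\[
(M\tau)_{(r,a)}=\sum_i\phi^i_r\,\nu_i(X_r=a)\,\E_i(W\mid T_r=\tau_{(r,a)}),
\]
where the sum is over the positions in the block of $(r,a)$.

Suppose $\tau_{(r,a)}\ne0$. If the block is $\{i,i+1\}$, then $T_r=Z_2$ at $i$ and $T_r=Z_1$ at $i+1$. The two probabilities $\nu_i(X_r=a)$ and $\nu_{i+1}(X_r=a)$ are therefore equal. By \eqref{eq:regress}, the sum is a positive multiple of $(p_{i+1}-q_i)\tau_{(r,a)}$. If the block is $\{i\}$, then $r=c_{i+1}$, and the sum is a positive multiple of $-\gamma_i\tau_{(r,a)}$.

By \eqref{eq:pq}, in both cases $(M\tau)_{(r,a)}$ is nonzero and has the opposite sign to $\tau_{(r,a)}$. Let $A$ be the set of active cells with a nonzero label. There is then a positive vector $e^0$ with $\{M_{AA}+\diag(e^0)\}\tau_A=0$, and so
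\[
0=\det\{M_{AA}+\diag(e^0)\}=\sum_{A'\subseteq A}\det(M_{A'A'})\prod_{c\in A\setminus A'}e^0_c.
\]
The term with $A'=\emptyset$ is positive, so some principal minor $\det M_{A'A'}$ is negative. Take $e$ small on $A'$ and large on the other active cells. This gives a positive vector $e$ with
\begin{equation}\label{eq:negdet}
\det\{M+\diag(e)\}<0.
\end{equation}

{\bf Step 5: realizing this matrix as a Jacobian.}
Let $\delta>0$ be small and let $\varepsilon>0$ be much smaller. Divide the cells into three classes and assign their odds:
\begin{itemize}
\item active cells (class $\mathsf A$) have odds equal to $1-\delta$ times their value;
\item cells of patterns in $L$ (class $\mathsf L$) have odds $u$;
\item all other cells (class $\mathsf Z$) have odds $\varepsilon$.
\end{itemize}

First set $\varepsilon=0$. By taking a Schur complement, $\spr K(x)<1$ holds if $\spr\{\diag(O_S)E\}<1$, and in that case $N_{SS}(x)=\{I-\diag(O_S)E\}^{-1}$. If some pattern in $S$ is not active at $x$, the condition holds by the choice of $U$. If all are active, the spectral radius is $1-\delta$ by the definition of $\mcX$. So $\lambda\in\Lambda$ for small $\varepsilon>0$, and $N(x)$ is within $O_\delta(\varepsilon)$ of its value at $\varepsilon=0$. Here $O_\delta$ allows constants that depend on $\delta$.

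Now choose $g_\one(x)>0$ at each point, as follows.
\begin{enumerate}
\item At a design point in the support of $\nu_i$, make $\sum_{s\in S}\ell^i_sf_s(x)=\delta\nu_i(x)/\eta_i$.
\item At $x=x^*(r,a)$ with $(r,a)$ active, make $N_{rr}(x)f_r(x)=e_{(r,a)}$.
\item At every other point that lies in an active cell, make all $f_s(x)\le\varepsilon$.
\item At the points in no active cell, make $g_\one$ so large that they carry a fraction at least $1-\varepsilon$ of the mass of each cell in $\mathsf L$. This is possible because such a cell $(l,a)$ contains $x^*(l,a)$.
\end{enumerate}

Consider a design point, and put $N^i=\{I-(1-\delta)\diag(\omega^i)E\}^{-1}$. Since the Perron eigenvalue is simple,
\[
N^i=\delta^{-1}\phi^i\ell^{i\top}+O(1),\qquad \ell^{i\top}N^i=\delta^{-1}\ell^{i\top}.
\]
Eliminating $L$ from \eqref{eq:scheme} gives $f_S(x)=N^ib$ for a nonnegative vector $b$. By choice 1, $\ell^{i\top}b=\delta^2\nu_i(x)/\eta_i$. Hence $b=O(\delta^2)$ and
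\[
f_S(x)=\delta\,\eta_i^{-1}\nu_i(x)\phi^i+O(\delta^2),
\]
uniformly in $\varepsilon$. For $r,s\in S$ it follows that
\[
N_{rs}(x)f_s(x)=\eta_i^{-1}\nu_i(x)\phi^i_r\mu^i_s+O(\delta)+O_\delta(\varepsilon).
\]
With choices 2 and 3, equation \eqref{eq:jac} now gives
\begin{equation}\label{eq:JAA}
J_{\mathsf{AA}}=M+\diag(e)+O(\delta)+O_\delta(\varepsilon).
\end{equation}

Normalize the columns in $\mathsf L$ and $\mathsf Z$, and call the resulting matrix $\bar J$. For fixed $\delta$, its entries stay bounded as $\varepsilon\to0$. It has three further properties.
\begin{itemize}
\item Its rows in $\mathsf Z$ are those of the identity, up to $O_\delta(\varepsilon)$. This is because $N_{rs}(x)=I(r=s)+O_\delta(\varepsilon)$ when $O_r(x_r)=\varepsilon$.
\item By choice 4, $\bar J_{\mathsf{AL}}=O_\delta(\varepsilon)$.
\item At points in no active cell, $N_{LL}=(I-uD_{LL})^{-1}+O_\delta(\varepsilon)$. By choice 4 and the choice of $u$, the absolute column sums of $\bar J_{\mathsf{LL}}-I$ are at most $1/2$ for small $\varepsilon$. Hence $\det\bar J_{\mathsf{LL}}\ge2^{-|\mathsf L|}$.
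\end{itemize}
Consequently,
\[
\det\bar J=\det\bar J_{\mathsf{LL}}\,\det J_{\mathsf{AA}}+O_\delta(\varepsilon).
\]
Take $\delta$ small and then $\varepsilon$ small. By \eqref{eq:negdet} and \eqref{eq:JAA}, $\det J<0$. This proves (a) and (b).

{\bf Step 6: different distributions of $X$.}
Take two solutions $\lambda\ne\lambda'$ for the same $G$, both with nonsingular $J$. Let $r$ be a $\preceq$-minimal pattern whose odds differ between them. Without loss of generality, $O_r(a)<O'_r(a)$ for some $a$. Add one point $x^\circ$ to $\mcX$, equal to $a$ on the variables of $r$ and to a new symbol on the others.

Let $Q=\{s\in\mcI:s\preceq r\}$. Each pattern in $\mcR\setminus Q$ observes the new symbol, so its mass at $x^\circ$ is observed. Set each of these masses to $\epsilon$. For the incomplete patterns among them, \eqref{eq:scheme} at $x^\circ$ merely defines the odds of a new cell. For the patterns in $Q$, it gives the masses $\epsilon\,b(\lambda)$, where
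\[
b(\lambda)=(I-K_{QQ})^{-1}\diag(O_Q)\,D_{Q,\mcR\setminus Q}\,(1,\dots,1)^\top
\]
is evaluated at the cells determined by $a$.

The vector $b(\lambda)$ is smooth in $\lambda$, and it is positive by (A1). Its coordinates are nondecreasing in $O_r(a)$, and the $r$th is strictly increasing. By the minimality of $r$, the other odds in this formula agree at $\lambda$ and $\lambda'$. So $\sum_sb_s(\lambda)<\sum_sb_s(\lambda')$.

Keep the observed masses of the old cells unchanged. Their equations are then a smooth $O(\epsilon)$ perturbation of the original ones. By the implicit function theorem, for small $\epsilon$ they have solutions near $\lambda$ and near $\lambda'$. These give different total masses to $x^\circ$. The perturbed equations remain nonsingular, so both solutions and their difference persist under small changes of the observed data. This proves (c). \qed

\subsection{Remaining proofs}

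\begin{proof}[Proof of Theorem~\ref{thm:class}]
Part (a) is Lemma~\ref{lem:degree}(b), and part (b) then follows from Lemma~\ref{lem:degree}(a). For (c), suppose that a component $S$ has no nested patterns and is neither a pool nor a star. Then $(S,\emptyset)$ is an obstruction, and Theorem~\ref{thm:obst} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hamming}]
Assumption (A1) holds because $\psi(1)>0$. If $\psi$ is constant, $\mcI$ is a pool. Otherwise, let $a<d$ be the largest integer with $\psi(a)=\psi(1)$.

In each case below, $S$ has four patterns and $D^u$ is symmetric. It gives a common weight to the two edges in each of the three perfect matchings of $S$. Two of these three weights are equal and positive, and the third is smaller. Such a matrix is irreducible, and it is not a star because it contains a four-cycle. It is not a pool either, because the identities $E_{12}E_{34}=E_{14}E_{32}$ and $E_{12}E_{43}=E_{13}E_{42}$ would force the three weights to be equal.

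\emph{Case $a\le2$.} Let the patterns in $S$ miss $\{1\}$, $\{2\}$, $\{3\}$ and $\{4\}$. Let those in $L$ miss $\{1,2\}$, $\{2,3\}$, $\{3,4\}$ and $\{4,1\}$. Cyclically adjacent members of $S$ have weight
\[
\psi(2)+u\{\psi(1)+\psi(3)\}^2+O(u^2),
\]
and opposite members have weight
\[
\psi(2)+4u\,\psi(1)\psi(3)+O(u^2).
\]
The former is larger for small $u$, because $\psi(3)<\psi(1)$. Conditions (O1) and (P) hold.

\emph{Case $3\le a\le d-3$.} Choose disjoint sets $P_1,P_2\subseteq\{5,\dots,d\}$ of sizes $1$ and $a-2$. Let $L$ be empty, and let the patterns in $S$ miss
\[
\{1\},\qquad \{2\}\cup P_1,\qquad \{3\}\cup P_1\cup P_2,\qquad \{4\}\cup P_2.
\]
The three matchings have distances $3$, $a$ and $a+1$. Conditions (O1) and (P) hold.

\emph{Case $a\geq3$ and $a>d-3$.} Choose disjoint sets of $2$ and $a-1$ variables, and split each into two nonempty parts. Let $L$ be empty, and let $S$ consist of the four patterns that miss exactly one part of each set. The distances are $2$, $a-1$ and $a+1$, and (O1) holds.

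Theorem~\ref{thm:obst} applies in every case. If $\psi(d-2)<\psi(1)$, then $a\le d-3$, so one of the first two cases holds and the space is a full product.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
By Lemma~\ref{lem:degree} and the implicit function theorem, the solution is a smooth function of the positive vector $g$. Asymptotic normality and bootstrap validity follow from the delta method \citep[Chapters 3 and 23]{vdV98}.

Let $\dot g$ be a direction with total mass zero, and let $\dot f$ be the corresponding derivative of the solution. Expanding \eqref{eq:pert} to second order gives $\sum\dot f^2/f\le C\sum\dot g^2/g$. The multinomial delta-method variance is
\[
\sigma^2=\sup_{\dot g\neq0}\frac{(\sum\varphi\dot f)^2}{\sum\dot g^2/g}.
\]
Since $\sum\dot f=0$, the Cauchy--Schwarz inequality gives $\sigma^2\le C\,\mathrm{Var}_F(\varphi)$.
\end{proof}

\end{document}
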